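# Two-sample mean testing between two sites: the optimal separation distance with $b$ exchanged bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb X$ and $\mathbb Y$ be independent Gaussian samples in $\mathbb R^d$, with sizes $n,m$, means $\mu,\nu$ and covariances $\Sigma,S$. They are stored at two sites, which may exchange $b$ bits in any number of rounds. We study the smallest $\delta$ for which $\|\mu-\nu\|\le\eta$ can be tested against $\|\mu-\nu\|>\eta+\delta$ with both errors at most $\alpha$. Put $M=\Sigma/n+S/m$. We prove nonasymptotic upper and lower bounds. When $\alpha\to0$ and $b$ is small compared to the effective dimension, they match including the constant:
$$\delta(\delta+2\eta)\sim\frac{4\gamma}{(1-\gamma)^2}\,(\eta^2+\operatorname{tr}M),\qquad \gamma^2=\frac{\log_2(1/\alpha)}{b}<1 .$$
In this regime we also determine the whole trade-off between the two error exponents. A single message is optimal, and unknown covariances cost only a lower-order number of bits. For $\eta=0$ and fixed $\alpha$, reaching the unconstrained separation rate takes $\Theta\big((\operatorname{tr}M)^2/\operatorname{tr}M^2\big)$ bits. The lower bound combines a differential inequality for the heat flow between two sets with a pruning argument for protocol trees.

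## 1 Introduction

Let $\mathbb X=(X_i)_{1\le i\le n}$ and $\mathbb Y=(Y_j)_{1\le j\le m}$ be independent i.i.d. samples from $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\nu,S)$ on $\mathbb R^d$. The mean closeness problem is to test
$$(H_0(\eta)):\ \|\mu-\nu\|\le\eta\qquad\text{against}\qquad (H_1(\eta,\delta)):\ \|\mu-\nu\|>\eta+\delta. \tag{1}$$
Blanchard and Fermanian (2021) found the order of the smallest detectable $\delta$ for a statistician who sees both samples. Two samples often come from two different places. We ask what the separation distance becomes when each sample stays where it was collected and only $b$ bits may travel between the sites.

Throughout, we write
$$M=\frac\Sigma n+\frac Sm,\qquad \sigma^2=\|M\|_{\rm op},\qquad d_e=\frac{\operatorname{tr}M}{\sigma^2},\qquad d_*=\frac{\operatorname{tr}M^2}{\sigma^4}.$$
Logarithms are natural unless indicated, and $k=b\log2$ is the budget in nats.

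### 1.1 Relation to high-dimensional mean testing

Blanchard and Fermanian (2021) extend the isotropic results of Baraud (2002) and Blanchard, Carpentier and Gutzeit (2018). For a fixed bound in $(0,1)$ on the sum of the two errors, and for $d_*\ge3$, they show that the unconstrained separation distance $\delta^*_\infty$ has order $\sigma\max\big(1,\min(d_*^{1/4},d_*^{1/2}\sigma/\eta)\big)$. Equivalently,
$$\delta^*_\infty(\delta^*_\infty+2\eta)\asymp\sqrt{\operatorname{tr}M^2+\eta^2\sigma^2}. \tag{2}$$

For $\eta=0$, this distance is smaller than the estimation error $\sqrt{\operatorname{tr}M}$ by the factor $(d_e^2/d_*)^{1/4}$. The gain relies on the inner product $\langle\bar X,\bar Y\rangle$ of the empirical means, which neither site can compute alone. We will see that $d_e^2/d_*$ is the order of the number of bits needed to obtain it. The same ratio governs the estimation of multiple means in Blanchard, Fermanian and Marienwald (2024).

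### 1.2 Relation to distributed testing and communication complexity

Gaussian mean testing under communication constraints has mostly been studied for many machines that observe the same isotropic distribution and test whether its mean is zero (Acharya, Canonne and Tyagi, 2020; Szabó, Vuursteen and van Zanten, 2023; Canonne and Nimitt, 2026). In (1), neither site has a known reference point. The analogous two-site problem for discrete distributions was treated, up to logarithmic factors, by Andoni, Malkin and Nosatzki (2019).

For $M=0$, problem (1) asks to compare the distance between two vectors with a threshold. At constant error and in high dimension, a relative gap $\epsilon$ requires $\Theta(\epsilon^{-2})$ bits (Kushilevitz, Ostrovsky and Rabani, 2000; Chakrabarti and Regev, 2012).

The closest work to ours is that of Hadar, Liu, Polyanskiy and Shayevitz (2019) on interactive estimation of a correlation; see also Sahasranand and Tyagi (2021) for testing. Near a correlation $\rho$, they place the asymptotic minimax squared error between $(1-|\rho|)^2/(2k)$ and $(1-\rho^2)^2/(2k)$. Our translation-invariant problem is formally the limit $\rho\to1$, where these bounds differ by a factor 4. Their technique gives the order $b^{-1/2}$ found below, but not the constant. Our results show that, for problem (1), the constant corresponding to their upper bound is the right one.

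Error exponents under communication constraints go back to Ahlswede and Csiszár (1986). The standard construction is quantization followed by random binning (Shimokawa, Han and Amari, 1994). It is known to be optimal mainly for testing against independence or conditional independence (Rahman and Wagner, 2012). We know of no earlier exact exponents for (1), even when $M=0$.

### 1.3 Relation to hashing and entropic transport

Our upper bound assembles known ideas. One site selects an extreme point of a shared random collection and sends a hash of its index, as in Hadar et al. (2019). The selection rule is a translation-invariant form of the Gaussian filters used for nearest neighbor search (Christiani, 2017; Andoni, Laarhoven, Razenshteyn and Waingarten, 2017). We implement it with the Poisson construction of stationary max-stable fields (Kabluchko, Schlather and de Haan, 2009), which is also an instance of the Poisson functional representation (Li and El Gamal, 2018).

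The main contribution is the converse. It needs a bound on how fast $\langle f,P_sg\rangle$ can vary with $s$, where $P_s$ is the heat semigroup. For $f=g$ this function is log-convex, which is the argument of O'Donnell, Wu and Zhou (2014) for locality-sensitive hashing. For $f\ne g$, log-convexity fails. Our substitute comes from the dynamic formulation of the Schrödinger problem (Chen, Georgiou and Pavon, 2016; Gentil, Léonard and Ripani, 2017), whose dependence on time was studied by Conforti and Tamanini (2021). We prove the required inequality directly. Its application to protocols appears to be new.

### 1.4 Overview of contributions

Let
$$r_0^2=\eta^2+\operatorname{tr}M,\qquad r_1^2=(\eta+\delta)^2+\operatorname{tr}M$$
be the values of $\mathbb E\|\bar X-\bar Y\|^2$ on the boundaries of the two hypotheses. We assume $r_0>0$.

Suppose that $b$ is small compared to $d$ and to $r_0^2/\sigma^2=d_e+\eta^2/\sigma^2$. Then the number of bits necessary and sufficient for both errors to be at most $\alpha\to0$ is
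$$b\sim\Big(\frac{r_1+r_0}{r_1-r_0}\Big)^2\log_2\frac1\alpha . \tag{3}$$
At a fixed level, the best Type II error $\beta$ satisfies
$$\log_2\frac1\beta\sim\Big(\frac{r_1^2-r_0^2}{r_1^2+r_0^2}\Big)^2\,b . \tag{4}$$
Both statements are cases of Corollary 7. For $\eta=0$ and fixed errors, Corollary 8 covers large budgets as well:
$$\delta^*_b\asymp\sigma\big(d_*^{1/4}+d_e^{1/2}\,b^{-1/4}\big). \tag{5}$$
Thus the separation distance moves from the estimation rate to the testing rate as $b$ grows from a constant to $d_e^2/d_*$.

### 1.5 Organization of the paper

Section 2.1 gives upper and lower bounds for comparing a distance with a threshold. Section 2.2 states the two facts behind the lower bound. Section 2.3 applies these bounds to (1), and Section 2.4 treats unknown covariances. All proofs are in Section 3.

## 2 Main results

**Definition 1 (Protocol).** The two sites share a random variable $\omega$, independent of their inputs. They send $b$ bits in total. The sender of each bit is determined by $\omega$ and the previous bits. The bit itself is a measurable function of $\omega$, the previous bits and the sender's input. The last bit is the decision $T$, and $T=1$ means rejection. A protocol is *deterministic* if $\omega$ is constant.

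### 2.1 A general result on comparing distances

Both bounds are expressed through the function
$$H(t;u,v)=2\operatorname{arsinh}\sqrt{u/t}+2\operatorname{arsinh}\sqrt{v/t}.$$
For $\alpha,\beta\in(0,1/2)$, put
$$z=\log\log\frac2\alpha,\qquad v_+=\log\frac3\beta+z,\qquad t_+=k-\log2-v_+,\qquad t_-=\Big(k-\log\frac1\beta\Big)_++9\sqrt b,$$
and define
$$h_+(\alpha,\beta)=H\Big(t_+;\log\frac1\alpha,v_+\Big),\qquad h_-(\alpha,\beta)=\bigg(H\Big(t_-;\log\frac1{2\alpha},\log\frac1{2\beta}\Big)-\sqrt{\frac8{t_-}}\bigg)_+ .$$
We set $h_+=\infty$ if $t_+\le0$.

**Theorem 2.** *Assume $t_+>0$ and let $a>0$. There is a protocol on inputs $x,y\in\mathbb R^d$, consisting of one message of $b-1$ bits followed by the decision, such that*
$$\mathbb P(T=1)\le\alpha\ \text{ if }\|x-y\|^2\le a,\qquad \mathbb P(T=0)\le\beta\ \text{ if }\|x-y\|^2\ge a\,e^{h_+(\alpha,\beta)}.$$

The lower bound is stated on a torus $\mathbb T=(\mathbb R/L\mathbb Z)^d$, with uniform probability measure $|\cdot|$. Fix a positive semidefinite matrix $C$. Let $U$ be uniform on $\mathbb T$ and let $G\sim\mathcal N(0,C)$ be independent of $U$. Write $\mathbb P_s$ for the law of $(U+\sqrt s\,G,\,U)$ on $\mathbb T^2$, and $\mathbb P_\infty$ for the uniform law on $\mathbb T^2$.

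**Theorem 3.** *Let $\lambda\ge1$. Suppose that a $b$-bit protocol on $\mathbb T^2$ satisfies*
$$\mathbb P_1(T=1)\le\alpha,\qquad\mathbb P_\lambda(T=0)\le\beta,\qquad\mathbb P_\infty(T=0)\le\beta.$$
*Then $\log\lambda\ge h_-(\alpha,\beta)$.*

In both theorems the first argument of $H$ is approximately $k-\log(1/\beta)$. In other words, $\log(1/\beta)$ nats are spent on ruling out unrelated inputs, and only the remainder measures the distance.

### 2.2 Two properties of rectangles

A *rectangle* is a measurable product $A\times B\subset\mathbb T^2$, and its *weight* is $\sqrt{|A||B|}$. A set has *weight at most $W$* if it is a finite disjoint union of rectangles whose weights sum to at most $W$.

**Proposition 4.** *Let $E$ have weight at most $W$, and put $p(s)=\mathbb P_s(E)$. Then $|sp'(s)|\le W$, and for all $s>0$ and $h\in\mathbb R$,*
$$p(s)\log\frac{p(s)}{p(e^hs)}+(\cosh h-1)\,p(s)\log\frac{p(s)}W+\sinh(h)\,sp'(s)\le0. \tag{6}$$

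We use the usual conventions for $x\log(x/y)$ at zero. Infinitesimally, (6) says that $F(t)=\log\big(W/p(e^t)\big)$ satisfies $F''\le F$, whatever the dimension.

The acceptance region of a good test has small volume, and hence small weight. The rejection region has volume close to one. The next result shows that its weight is nevertheless almost as small.

**Proposition 5.** *Consider a deterministic $b$-bit protocol on $\mathbb T^2$, and let $q=\mathbb P_\infty(T=0)$. Then each of the sets $\{T=0\}$ and $\{T=1\}$ has weight at most $4^{\lceil\sqrt b\rceil}\big(1+\sqrt{2^bq}\big)$.*

### 2.3 The optimal separation distance

Fix $\Sigma,S$ and $\eta$. Let $\delta^*_b=\delta^*_b(\alpha,\beta)$ be the infimum of the $\delta\ge0$ for which some $b$-bit protocol on $(\mathbb X,\mathbb Y)$ has Type I error at most $\alpha$ and Type II error at most $\beta$ in (1), uniformly in $\mu,\nu$. Define
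$$w^*=\frac{\delta_b^*(\delta_b^*+2\eta)}{r_0^2},\qquad \bar u=\log\frac6{\alpha\wedge\beta},\qquad \varepsilon=\frac{\sqrt{\bar u(\operatorname{tr}M^2+\eta^2\sigma^2)}+\bar u\sigma^2}{r_0^2}.$$
Thus $1+w^*$ is the critical value of $r_1^2/r_0^2$, and $\varepsilon$ measures the relative fluctuations of $\|\bar X-\bar Y\|^2$ under the null.

**Theorem 6.** *Let $\alpha,\beta\in(0,1/10]$, and put $w_+=e^{h_+(\alpha/2,\beta/2)}-1$ and $w_-=e^{h_-(2\alpha,2\beta)}-1$. Then*
$$(1-2\varepsilon)w_--4(1+w_-)\frac{\eta^2}{r_0^2}\sqrt{\frac{\bar u}d}\ \le\ w^*\ \le\ \Big(\sqrt{w_+}+6\sqrt{(1+w_+)\varepsilon}\Big)^2. \tag{7}$$
*The upper bound is achieved with one message followed by the decision.*

**Corollary 7 (Exact constants).** *Consider a sequence of problems in which all parameters may vary, with*
$$b\to\infty,\qquad b/d\to0,\qquad b\sigma^2/r_0^2\to0.$$
*Let $\alpha,\beta\le1/10$, $u=\log(1/\alpha)$ and $v=\log(1/\beta)$. Assume $u+v\to\infty$, $u=O(k)$ and $\limsup v/k<1$. Then*
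$$\log\frac{(\eta+\delta_b^*)^2+\operatorname{tr}M}{\eta^2+\operatorname{tr}M}\ \sim\ 2\operatorname{arsinh}\sqrt{\frac u{k-v}}+2\operatorname{arsinh}\sqrt{\frac v{k-v}}. \tag{8}$$

For $\eta=0$, the conditions on the budget reduce to $1\ll b\ll d_e$.

To read (8), put $\gamma=\sqrt{v/k}$. The second term equals $\log\frac{1+\gamma}{1-\gamma}$. If $\alpha$ is fixed, the first term is negligible and we obtain (4). If $\alpha=\beta$, the two terms are equal, and
$$\delta_b^*(\delta_b^*+2\eta)\sim\frac{4\gamma}{(1-\gamma)^2}\,(\eta^2+\operatorname{tr}M), \tag{9}$$
which is (3) solved for $\delta$. Replacing $\alpha$ by $\alpha/2$ does not affect (9). It therefore also holds when $\alpha$ bounds the sum of the two errors, which is the criterion of Blanchard and Fermanian.

**Remark.** For small $\gamma$, (9) gives $w^*\sim4\sqrt{u/k}$. This is the separation of the chi-squared test based on $k$ independent Gaussian projections of $\bar X-\bar Y$, known with infinite precision. One nat of communication is thus worth exactly one real-valued random projection.

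**Corollary 8 (Fixed errors).** *Fix $\alpha=\beta\le1/10$. There is a constant $c_\alpha$ with the following property. If $b\ge c_\alpha$, $d_*\ge3$, and either $\eta=0$ or $d\ge c_\alpha b$, then*
$$\delta_b^*(\delta_b^*+2\eta)\asymp\sqrt{\operatorname{tr}M^2+\eta^2\sigma^2}+\frac{\eta^2+\operatorname{tr}M}{\sqrt b},$$
*with implied constants depending only on $\alpha$.*

Under these conditions, the budget needed to reach the unconstrained rate (2) has order
$$\frac{(d_e+\eta^2/\sigma^2)^2}{d_*+\eta^2/\sigma^2}.$$

### 2.4 Unknown covariances

The protocol depends on the covariances only through the threshold $a$ of Theorem 2, which is close to $r_0^2$. The two sites can estimate this number in a short preliminary exchange.

**Proposition 9.** *Let $n,m\ge2$, $\alpha,\beta\le1/10$, $\bar\varepsilon\in(0,1/4]$ and $0<r_-\le r_+$, and assume $w_+<\infty$. There is a protocol that does not depend on $(\Sigma,S)$, uses*
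$$b+O\big(\log(1/\bar\varepsilon)+\log\log(3r_+/r_-)\big)$$
*bits, and has the following property. For every $(\Sigma,S)$ with $r_0\in[r_-,r_+]$ and $\varepsilon\le\bar\varepsilon$, its errors are at most $\alpha$ and $\beta$ as soon as*
$$\delta(\delta+2\eta)\ge r_0^2\Big(\sqrt{w_+}+9\sqrt{(1+w_+)\bar\varepsilon}\Big)^2 .$$

Consider a class of covariances on which $b\sigma^2/r_0^2\to0$ uniformly and $\log\log(3r_+/r_-)=o(b)$. In the setting of Corollary 7, we can choose $\bar\varepsilon\ge1/b$ with $\bar\varepsilon=o(\sqrt{\bar u/k})$. The overhead is then $o(b)$, so (8) is attained on the whole class without knowledge of the covariances. Two observations per site are enough.

### 2.5 Concluding remarks

**A technical discussion point: the role of unrestricted means.** The lower bound uses two features of (1).

First, the alternative contains pairs of means that are arbitrarily far apart. This supplies the third hypothesis of Theorem 3. Without that hypothesis, the proof works with $t_-=k+9\sqrt b$, which is still sharp when $v=o(k)$. We make no claim about exact exponents for two simple hypotheses when $v$ is proportional to $k$.

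Second, the common location of the means is unknown. For this reason the problem does not reduce to the one-sample case as $m\to\infty$. The second site then knows $\nu$ exactly, and (9) still holds. If both sites knew $\nu$, one bit would give the unconstrained rate.

**Perspectives.** Three questions remain open.

- We do not determine the exact constant when both errors are fixed, or when $b$ is comparable to the effective dimension.
- The upper bound uses Gaussianity only through the concentration of $\|\bar X-\bar Y\|^2$, but the lower bound uses means of large norm. A known bound on the means, as for kernel mean embeddings, may change the answer.
- We allow unlimited shared randomness and computation. We do not know whether a polynomial-time protocol attains (8).

## 3 Proofs

We will use the following standard deviation bound. Its centered case is due to Laurent and Massart (2000), and a proof is recalled in Section 3.7.

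**Lemma 10.** *Let $D\sim\mathcal N(\theta,\Gamma)$, $V=\operatorname{tr}\Gamma^2+2\theta^\top\Gamma\theta$ and $u>0$. Each of the following holds with probability at least $1-e^{-u}$:*
$$\|D\|^2\le\|\theta\|^2+\operatorname{tr}\Gamma+2\sqrt{Vu}+2\|\Gamma\|_{\rm op}u,\qquad \|D\|^2\ge\|\theta\|^2+\operatorname{tr}\Gamma-2\sqrt{Vu}.$$

### 3.1 Proof of Theorem 2

Write $t=t_+$, and define $\lambda_0,\lambda_1>1$ by
$$t\,\frac{(\lambda_0-1)^2}{4\lambda_0}=\log\frac1\alpha,\qquad t\,\frac{(\lambda_1-1)^2}{4\lambda_1}=v_+.$$
Since $(\lambda-1)^2/(4\lambda)=\sinh^2(\frac12\log\lambda)$, we have $\lambda_0\lambda_1=e^{h_+(\alpha,\beta)}$. Put $\kappa^2=2t/(\lambda_0a)$.

**The protocol.** The shared randomness is a Poisson process $(\xi_i)$ on $\mathbb R$ with intensity $e^{-\xi}d\xi$. Each point carries two independent marks: a vector $g_i\sim\mathcal N(0,I_d)$ and a label $\ell_i$ uniform on $\{0,1\}^{b-1}$. Define the scores
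$$Z_i(x)=\xi_i+\kappa\langle g_i,x\rangle-\tfrac12\kappa^2\|x\|^2 .$$
The first site finds the index $i^*$ that maximizes $Z_i(x)$ and sends $\ell_{i^*}$. The second site accepts if and only if some index $j$ satisfies $\ell_j=\ell_{i^*}$ and $Z_j(y)\ge-t-z$.

**Distribution of the scores.** The map
$$(\xi,g)\mapsto\big(\xi+\kappa\langle g,x\rangle-\tfrac12\kappa^2\|x\|^2,\ g-\kappa x\big)$$
has unit Jacobian and preserves $\xi+\|g\|^2/2$. It therefore preserves the intensity measure. With $g_i'=g_i-\kappa x$, the process $(Z_i(x),g_i')$ has the same law as $(\xi_i,g_i)$.

In particular, $Z^*=Z_{i^*}(x)$ is well defined and has the Gumbel law, and $g'_{i^*}$ is standard Gaussian and independent of $Z^*$. Put $\tau=\kappa^2\|x-y\|^2/2$. We have
$$Z_i(y)-Z_i(x)=\kappa\langle g_i',y-x\rangle-\tau .$$
Hence $Z_{i^*}(y)=Z^*+N$, where $N\sim\mathcal N(-\tau,2\tau)$ is independent of $Z^*$.

**Type I error.** If $\|x-y\|^2\le a$, then $\tau\le t/\lambda_0$. Rejection implies $Z^*<-z$ or $N<-t$. Therefore
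$$\mathbb P(T=1)\le\exp(-e^z)+\frac12\exp\Big(-\frac{(t-\tau)^2}{4\tau}\Big)\le\frac\alpha2+\frac12\exp\Big(-t\frac{(\lambda_0-1)^2}{4\lambda_0}\Big)=\alpha .$$

**Type II error.** If $\|x-y\|^2\ge a\lambda_0\lambda_1$, then $\tau\ge t\lambda_1$. The expected number of indices with $Z_j(y)\ge-t-z$ is $e^{t+z}$. Since labels are independent of scores, an index $j\ne i^*$ causes acceptance with probability at most $2^{1-b}e^{t+z}=\beta/3$.

For $i^*$ itself, take $\zeta=(1-1/\lambda_1)/2\in(0,1/2)$. Then $\mathbb Ee^{\zeta Z^*}=\Gamma(1-\zeta)\le\sqrt\pi$, and Markov's inequality gives
$$\mathbb P(Z^*+N\ge-t-z)\le\sqrt\pi\,e^{\zeta(t+z)-\zeta(1-\zeta)t\lambda_1}\le\sqrt\pi\,e^{z/2-v_+}\le\frac{2\beta}3 .$$
The two contributions sum to at most $\beta$. ∎

### 3.2 Proof of Proposition 4

In this proof, $\nabla$ denotes $C^{1/2}$ times the usual gradient, $\Delta=\nabla\cdot\nabla$, and $P_s=e^{s\Delta/2}$. Integrals and $L^2$ norms refer to the uniform probability on $\mathbb T$. With this notation, $\mathbb P_s(A\times B)=\int 1_A\,P_s1_B$.

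**Reduction to smooth functions.** By the log-sum inequality, the left side of (6) is convex and positively homogeneous in the quadruple
$$\big(p(s),\ p(e^hs),\ W,\ p'(s)\big).$$
It is also lower semicontinuous, and nonincreasing in $W$. So it suffices to treat a single rectangle, with $W=\|1_A\|_2\|1_B\|_2$.

The operators $P_s$ and $s\partial_sP_s$ are Fourier multipliers bounded by one. This gives $|sp'(s)|\le W$. It also allows us to approximate the two indicators in $L^2$ by smooth positive functions $f,g$. We therefore prove (6) for
$$p(s)=\int f\,P_sg,\qquad W=\|f\|_2\|g\|_2 .$$

**Interpolation.** Fix $s$ and $\lambda=e^h$. For $\tau\in[0,1]$, put
$$\phi_\tau=\log P_{\tau s}f,\qquad\psi_\tau=\log P_{(1-\tau)s}g,\qquad\chi_\tau=\log P_{(1-\tau)\lambda s}g,\qquad\rho_\tau=\frac{e^{\phi_\tau+\psi_\tau}}{p(s)} .$$
Each $\rho_\tau$ is a probability density. The heat equation gives
$$\partial_\tau\rho=\frac s2\nabla\cdot\big(\rho(\nabla\phi-\nabla\psi)\big),\qquad\partial_\tau\chi=-\frac{\lambda s}2\big(\Delta\chi+\|\nabla\chi\|^2\big).$$
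Integrating by parts, using $\nabla\rho=\rho(\nabla\phi+\nabla\psi)$, and then completing the square, we get
$$\begin{aligned}\frac d{d\tau}\int\rho\chi&=\frac s2\int\rho\Big(\big\langle(\lambda-1)\nabla\phi+(\lambda+1)\nabla\psi,\nabla\chi\big\rangle-\lambda\|\nabla\chi\|^2\Big)\\&\le\frac s{8\lambda}\int\rho\,\big\|(\lambda-1)\nabla\phi+(\lambda+1)\nabla\psi\big\|^2 .\end{aligned} \tag{10}$$
Define
$$I_f=\frac s2\int_0^1\!\!\int\rho\|\nabla\phi\|^2,\qquad I_g=\frac s2\int_0^1\!\!\int\rho\|\nabla\psi\|^2,\qquad J=\frac s2\int_0^1\!\!\int\rho\langle\nabla\phi,\nabla\psi\rangle .$$
Integration of (10) over $\tau$ yields
$$\int\rho_1\log g-\int\rho_0\log P_{\lambda s}g\le\frac{(\lambda-1)^2I_f+(\lambda+1)^2I_g+2(\lambda^2-1)J}{4\lambda}. \tag{11}$$
For $\lambda=1$ we have $\chi=\psi$, and (10) is an equality. Together with the symmetric identity, this gives
$$I_g=\int\rho_1\log g-\int\rho_0\log P_sg,\qquad I_f=\int\rho_0\log f-\int\rho_1\log P_sf. \tag{12}$$
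Subtracting the first identity of (12) from (11), we obtain
$$\int\rho_0\log\frac{P_sg}{P_{\lambda s}g}\le\frac{\cosh h-1}2\,(I_f+I_g)+\sinh(h)\,J. \tag{13}$$

**The three terms of (13).** Recall that $\rho_0=fP_sg/p(s)$ and $\rho_1=gP_sf/p(s)$. By Jensen's inequality, the left side of (13) is at least $\log\big(p(s)/p(\lambda s)\big)$. By (12) and Jensen's inequality again,
$$I_f+I_g=\int\rho_0\log\frac f{P_sg}+\int\rho_1\log\frac g{P_sf}\le\log\frac{\|f\|_2^2}{p(s)}+\log\frac{\|g\|_2^2}{p(s)}=2\log\frac W{p(s)} .$$
Finally, $p'(s)=-\frac12\int\langle\nabla P_{\tau s}f,\nabla P_{(1-\tau)s}g\rangle$ for every $\tau$, so that $J=-sp'(s)/p(s)$. Substituting these three facts into (13) and multiplying by $p(s)$ gives (6). ∎

### 3.3 Proof of Proposition 5

The inputs that produce a given initial string of bits form a rectangle. We call the rectangles of complete strings *leaves*. There are at most $2^b$ leaves, so by Cauchy–Schwarz the accepting ones have total weight at most $\sqrt{2^bq}$. This proves the claim for $\{T=0\}$.

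For $\{T=1\}$, put $j=\lceil\sqrt b\rceil$ and $N_i=2^{i/2}\big(1+\sqrt{2^bq}\big)$. We proceed in $j$ phases. After phase $i$, the space $\mathbb T^2$ is partitioned into two kinds of rectangles:

- *discarded* rectangles, which are contained in $\{T=1\}$;
- *active* rectangles, on each of which the first $\min(ij,b)$ bits are constant.

A *piece* is the intersection of an active rectangle with an accepting leaf. We maintain the invariant
$$\text{total weight of pieces}\le N_i,\qquad\text{total weight of active rectangles}\le2^{j/2}N_i. \tag{14}$$
It holds for $i=0$, with $\mathbb T^2$ as the only active rectangle. Phase $i+1$ has two steps.

**Cutting.** Cut each active rectangle according to the next $j$ bits, or according to the remaining bits if there are fewer. The pieces do not change. Each active rectangle is cut into at most $2^j$ parts, so the total active weight becomes at most $2^jN_i$.

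**Pruning.** Let $R=A\times B$ be active, with weight $V_R>0$; rectangles of weight zero are left as they are. Let $A_l\times B_l$ be the pieces of $R$, and let $N_R$ be their total weight. Let $A'$ be the union of the sets $A_l$ for which $|A_l|/|A|\le|B_l|/|B|$. Let $B'$ be the union of the sets $B_l$ over the other indices. Then
$$\frac{|A'|}{|A|}+\frac{|B'|}{|B|}\le\sum_l\min\Big(\frac{|A_l|}{|A|},\frac{|B_l|}{|B|}\Big)\le\frac{N_R}{V_R}.$$
The rectangle $(A\setminus A')\times(B\setminus B')$ meets no piece, and we discard it. The rectangles $A'\times B$ and $(A\setminus A')\times B'$ remain active. Their weights sum to at most
$$V_R\Big(\sqrt{|A'|/|A|}+\sqrt{|B'|/|B|}\Big)\le\sqrt{2N_RV_R}.$$
By Cauchy–Schwarz, the total active weight is now at most $\sqrt{2N_i\cdot2^jN_i}=2^{j/2}N_{i+1}$. Each piece has been cut into at most two parts, so the pieces have total weight at most $\sqrt2N_i=N_{i+1}$. Thus (14) is preserved.

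**Conclusion.** The rectangles discarded in phase $i+1$ have total weight at most $2^jN_i$. After $j$ phases, each active rectangle lies in a single leaf. Hence $\{T=1\}$ is the disjoint union of the discarded rectangles and some of the active ones. Its weight is at most
$$2^j\sum_{i<j}N_i+2^{j/2}N_j=2^jN_0\Big(\sum_{i<j}2^{i/2}+1\Big)\le4^jN_0 .\qquad∎$$

### 3.4 Proof of Theorem 3

Let $p(s)=\mathbb P_s(T=0)$. For each fixed $\omega$, Propositions 4 and 5 apply to both the acceptance and the rejection region.

We average (6) over $\omega$, using the convexity noted in Section 3.2. The bound on $|sp'(s)|$ in Proposition 4 justifies differentiation under the expectation. Since the average of $q$ is at most $\beta$, both $p$ and $1-p$ satisfy (6) with
$$W=4^{\lceil\sqrt b\rceil}\big(1+\sqrt{2^b\beta}\big).$$
Write $t=t_-$. We have
$$2\log(2W)\le\big(k-\log(1/\beta)\big)_++(4\sqrt b+8)\log2\le t.$$

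Since $p(1)>1/2>p(\lambda)$, there is $s\in(1,\lambda)$ with $p(s)=1/2$. Put $c=2sp'(s)$. For every real $h$, inequality (6) gives
$$p(e^hs)\ge\tfrac12e^{-\frac t2(\cosh h-1)+c\sinh h},\qquad1-p(e^hs)\ge\tfrac12e^{-\frac t2(\cosh h-1)-c\sinh h}. \tag{15}$$
Adding these inequalities yields $\cosh(c\sinh h)\le e^{\frac t2(\cosh h-1)}$. Letting $h\to0$, we get $c^2\le t/2$. By convexity of $\cosh$, for $h\ge0$,
$$\frac t2(\cosh h-1)+|c|\sinh h\le\frac t2\Big(\cosh\big(h+\sqrt{2/t}\big)-1\Big)=t\sinh^2\frac{h+\sqrt{2/t}}2 .$$
Apply the second inequality of (15) with $e^hs=1$, and the first with $e^hs=\lambda$. This gives
$$\log\frac1{2\alpha}\le t\sinh^2\frac{\log s+\sqrt{2/t}}2,\qquad\log\frac1{2\beta}\le t\sinh^2\frac{\log(\lambda/s)+\sqrt{2/t}}2 .$$
Solving for $\log s$ and $\log(\lambda/s)$ and adding the results proves the theorem. ∎

### 3.5 Proof of Theorem 6 and Proposition 9

**Upper bound.** Let $D=\bar X-\bar Y\sim\mathcal N(\mu-\nu,M)$. By Lemma 10, each of the following holds with probability at least $1-e^{-\bar u}$:
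$$\begin{aligned}\|D\|^2&\le r_0^2(1+3\varepsilon)&&\text{under }H_0(\eta),\\ \|D\|^2&\ge r_0^2\big(1+w-3\varepsilon-3\sqrt{w\varepsilon}\big)&&\text{if }\|\mu-\nu\|^2=\eta^2+wr_0^2,\ w\ge0.\end{aligned} \tag{16}$$
The second line uses $\bar u\sigma^2\le\varepsilon r_0^2$.

Apply Theorem 2 to $(\bar X,\bar Y)$, with errors $\alpha/2,\beta/2$ and threshold $a=r_0^2(1+3\varepsilon)$. The Type I error is at most $\alpha/2+e^{-\bar u}\le\alpha$. The Type II error is at most $\beta$ provided that
$$w-3\sqrt{w\varepsilon}\ge w_++6(1+w_+)\varepsilon.$$
This holds whenever $\sqrt w\ge\sqrt{w_+}+6\sqrt{(1+w_+)\varepsilon}$.

**Lower bound.** There is nothing to prove if $w_-=0$. Otherwise, let $0<w<w_-$ and $\zeta=\sqrt{\bar u/d}$. Suppose that a protocol has errors at most $\alpha,\beta$ for some $\delta$ with
$$\delta(\delta+2\eta)<(1-2\varepsilon)wr_0^2-4(1+w)\zeta\eta^2. \tag{17}$$
We will derive a contradiction. Letting $w\uparrow w_-$ then gives (7).

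The residuals $X_i-\bar X$ and $Y_j-\bar Y$ are independent of $(\bar X,\bar Y)$, and their law does not depend on $(\mu,\nu)$. We include them in the shared randomness. This gives a protocol with inputs $(\bar X,\bar Y)$ and the same errors.

Put
$$\eta_0^2=\frac{\eta^2}{1+2\zeta+2\zeta^2}\ge(1-2\zeta)\eta^2,\qquad C=M+\frac{\eta_0^2}dI_d .$$
For $s\in\{1,1+w\}$, consider the following prior: $\nu$ is uniform on $[0,L)^d$, and $\mu=\nu+\theta$ with $\theta\sim\mathcal N(0,sC-M)$ independent of $\nu$.

For $s=1$, Lemma 10 gives $\|\theta\|\le\eta$ with probability at least $1-e^{-\bar u}$. For $s=1+w$, the covariance of $\theta$ is $wM+(1+w)\eta_0^2I_d/d$. With the same probability, Lemma 10 and (17) give
$$\begin{aligned}\|\theta\|^2&\ge w\operatorname{tr}M+(1+w)\eta_0^2-2w\sqrt{\bar u\operatorname{tr}M^2}-2(1+w)\zeta\eta^2\\&\ge\eta^2+(1-2\varepsilon)wr_0^2-4(1+w)\zeta\eta^2\ >\ (\eta+\delta)^2 .\end{aligned}$$

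Identify $[0,L)^d$ with $\mathbb T$, and condition on $\theta$, $\bar X-\mu$ and $\bar Y-\nu$. Then $D$ is fixed, and $\bar Y$ is uniform on a fixed translate of the cube. As $L\to\infty$, the conditional law of $(\bar X,\bar Y)$ is therefore within $o(1)$ in total variation of the law of $(U+D\bmod L,\,U)$. Unconditionally, $D\sim\mathcal N(0,sC)$. By dominated convergence, the law of $(\bar X,\bar Y)$ is within $o(1)$ of $\mathbb P_s$.

As a third prior, take $\mu$ and $\nu$ independent and uniform on the cube. As $L\to\infty$, the alternative holds with probability $1-o(1)$, and the law of $(\bar X,\bar Y)$ is within $o(1)$ of $\mathbb P_\infty$.

Since $e^{-\bar u}=(\alpha\wedge\beta)/6$, for $L$ large enough the protocol satisfies the hypotheses of Theorem 3 with $\lambda=1+w$ and errors $2\alpha,2\beta$. Hence $w\ge w_-$, a contradiction. ∎

**Proof of Proposition 9.** The sites compute, respectively,
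$$\hat a_X=\frac{\eta^2}2+\frac{\sum_i\|X_i-\bar X\|^2}{n(n-1)},\qquad\hat a_Y=\frac{\eta^2}2+\frac{\sum_j\|Y_j-\bar Y\|^2}{m(m-1)} .$$
The variable $\hat a_X+\hat a_Y-\eta^2$ is distributed as the squared norm of a centered Gaussian vector. Its covariance $M'$ is block diagonal, with $n-1$ blocks $\Sigma/(n(n-1))$ and $m-1$ blocks $S/(m(m-1))$. Thus
$$\operatorname{tr}M'=\operatorname{tr}M,\qquad\operatorname{tr}M'^2\le\operatorname{tr}M^2,\qquad\|M'\|_{\rm op}\le\sigma^2 .$$
By Lemma 10, $|\hat a_X+\hat a_Y-r_0^2|\le2\bar\varepsilon r_0^2$ with probability at least $1-2e^{-\bar u}$.

Each site rounds its value up to the grid $\{\bar\varepsilon r_-^2(1+\bar\varepsilon)^l:l\ge0\}$, capped at the first grid point above $2r_+^2$, and sends the index. This takes the stated number of extra bits. On the event above, the sum $\tilde a$ of the rounded values satisfies
$$(1-2\bar\varepsilon)r_0^2\le\tilde a\le(1+6\bar\varepsilon)r_0^2.$$
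The sites then run the protocol of Theorem 2, with errors $\alpha/2,\beta/2$ and threshold $a=\tilde a(1+3\bar\varepsilon)/(1-2\bar\varepsilon)$. On the same event,
$$(1+3\bar\varepsilon)r_0^2\le a\le(1+31\bar\varepsilon)r_0^2.$$
Theorem 2 applies conditionally on the data. By (16), the Type I error is at most $\alpha/2+3e^{-\bar u}\le\alpha$. The Type II error is at most $\beta$ provided that $w-3\sqrt{w\bar\varepsilon}\ge w_++34(1+w_+)\bar\varepsilon$. This follows from the assumed separation, because $3+\sqrt{34}<9$. ∎

### 3.6 Proof of Corollaries 7 and 8

**Corollary 7.** Put $H^*=H(k-v;u,v)$. The assumptions give $\bar u\to\infty$, $\bar u=O(k)$ and $k-v\asymp k$. Hence $H^*\asymp\sqrt{\bar u/k}$, and $H^*$ is bounded.

In both $h_+(\alpha/2,\beta/2)$ and $h_-(2\alpha,2\beta)$, the first argument of $H$ is $(k-v)(1+o(1))$. By concavity of $\operatorname{arsinh}$, this perturbation changes $H$ by a factor $1+o(1)$. The other two arguments differ from $u$ and $v$ by $O(\log\bar u)$, which changes $H$ by $O\big(\sqrt{(\log\bar u)/k}\big)=o(H^*)$. Also $\sqrt{8/t_-}=o(H^*)$. Therefore $w_\pm\sim e^{H^*}-1\asymp H^*$.

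Since $\operatorname{tr}M^2+\eta^2\sigma^2\le\sigma^2r_0^2$, we have
$$\varepsilon\le\sqrt{\bar u\sigma^2/r_0^2}+\bar u\sigma^2/r_0^2=o(H^*),\qquad\sqrt{\bar u/d}=o(H^*).$$
Theorem 6 now gives $w^*\sim e^{H^*}-1$, which is equivalent to (8). ∎

**Corollary 8.** Since $\alpha\le1/10$, we have $4\sqrt{\log(1/(4\alpha))}>\sqrt8$. Hence $w_\pm\asymp b^{-1/2}$ for $b\ge c_\alpha$. Moreover, $\varepsilon r_0^2\asymp\sqrt{\operatorname{tr}M^2+\eta^2\sigma^2}$. The claim is therefore that $w^*\asymp b^{-1/2}+\varepsilon$.

The upper bound follows from (7). For the lower bound, every protocol is in particular a test, so (2) gives $w^*\gtrsim\varepsilon$. This suffices if $\varepsilon>1/4$. If $\varepsilon\le1/4$, then (7) gives $w^*\ge w_-/4$, provided that $\eta=0$ or that $d\ge c_\alpha b$ with $c_\alpha$ large enough. ∎

### 3.7 Additional proof

**Proof of Lemma 10.** Work in an eigenbasis of $\Gamma$, with eigenvalues $\lambda_i$. For $2\zeta\|\Gamma\|_{\rm op}<1$,
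$$\log\mathbb Ee^{\zeta(\|D\|^2-\mathbb E\|D\|^2)}=\sum_i\Big(-\frac12\log(1-2\zeta\lambda_i)-\zeta\lambda_i+\frac{2\zeta^2\lambda_i\theta_i^2}{1-2\zeta\lambda_i}\Big)\le\frac{\zeta^2V}{1-2\zeta_+\|\Gamma\|_{\rm op}} .$$
Chernoff's bound, with $\zeta>0$ and then with $\zeta<0$, gives the two inequalities. ∎
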